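# Exact lifetimes of bumps in neural fields: Linearization and extinction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the scalar neural field equation with a Heaviside firing rate is exactly linearizable for as long as its activity has a single transversal interface. This class includes fronts, even bumps and radial bumps. The weight kernel may be heterogeneous and of either sign, and no parameter needs to be small. If the interface crosses the point $x$ at time $T(x)$, then $e^{T(x)}$ solves a linear Volterra equation, from which the whole field is recovered.

For Mexican hat kernels on the line, and nondegenerate even unimodal bumps of less than twice the critical width, this gives an exact lifetime formula and a family of conservation laws. The linear equation also bounds patterns with no symmetry. At a small distance $\delta$ beyond the saddle-node, the longest lifetime among localized patterns obeying fixed, sufficiently large bounds on height and extent is $\pi w(0)/\sqrt{2|w'(x_0)|\delta}+O(1)$, where $x_0$ is the positive zero of the kernel $w$. We also obtain the exact speed of advancing fronts in periodically modulated excitatory networks. Finally, for the even bumps above, on a bounded domain and beyond the saddle-node, we compute the Gaussian fluctuations of the lifetime in the weak noise limit. When the noise is spatially uniform, we also find the leading correction to the mean.

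## 1. Introduction

Neural field equations describe cortical activity on scales where individual spikes can be averaged out [1, 2]. Much of their theory rests on Amari's choice of a Heaviside firing rate, for which bumps, traveling waves and their linear stability can be computed for general weight kernels. Transients have proved harder. The threshold crossings obey closed interface equations [3, 4, 5, 6], but these are nonlinear and depend on the entire history of the interface. For general kernels they have been studied qualitatively, numerically or by perturbation.

One transient of particular interest is the extinction of a bump. Bumps model spatial working memory, and a global inhibitory signal can erase them [7]. Kilpatrick [8] viewed this as passage beyond the saddle-node at which the stable and unstable bumps meet. He derived a formal amplitude equation for the slowly decaying *ghost* of the bump and used it to estimate the lifetime, with and without noise. Faye and Kilpatrick [6] approximated the lifetime of very narrow bumps in an excitatory field. Here we find the lifetime exactly. Taking the time at which each neuron switches off as the unknown turns out to make the problem linear.

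We consider the model

$$
\frac{\partial u(x,t)}{\partial t}=-u(x,t)+\int_\Omega w(x-y)H(u(y,t)-\theta)\,dy, \tag{1.1}
$$

where $u$ is the synaptic input, $H$ is the Heaviside function and $\theta>0$ is the firing threshold. A *solution* is a continuous function satisfying

$$
e^tu(x,t)=u_0(x)+\int_0^t e^s\int_\Omega w(x-y)h(y,s)\,dy\,ds \tag{1.2}
$$

for some measurable $h$ with $\mathbf 1_{u>\theta}\le h\le \mathbf 1_{u\ge\theta}$. Nothing therefore depends on the value of $H(0)$. The *active set* is $A(t)=\{x:u(x,t)\ge\theta\}$. The *lifetime* $T$ is the first time at which $u\le\theta$ everywhere.

Except in sections 2.1 and 2.5, $w$ is a Mexican hat:

1. $w$ is even, integrable and Lipschitz, and is $C^3$ on $[0,\infty)$;
2. $w>0$ on $[0,x_0)$ and $w<0$ on $(x_0,\infty)$;
3. $w'<0$ on $(0,x_0]$.

The usual difference of Gaussians and the wizard hat $(1-|x|)e^{-|x|}$ both qualify. We write

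$$
W(x)=\int_0^xw(y)\,dy,\qquad \theta_c=W(x_0),\qquad a_c=\frac{x_0}2,\qquad \kappa=|w'(x_0)|,\qquad \delta=\theta-\theta_c .
$$

For $\theta\le\theta_c$, stationary bumps have half-widths $a_u\le a_c\le a_s$ solving $W(2a)=\theta$, with $a_s=\infty$ if the larger root does not exist. The two branches meet at $\theta=\theta_c$ [2].

Our main result, Theorem 2.1, expresses every solution with a single interface through one linear Volterra equation. The rest of section 2 draws consequences:

- an exact lifetime formula for even unimodal bumps of half-width less than $x_0$;
- the exact duration of inhibition needed to erase a stable bump, for $\theta$ in an explicit range below $\theta_c$;
- a sharp bound, near the saddle-node, on the lifetime of every localized pattern of bounded height and extent;
- the speed of advancing fronts in periodic excitatory media.

The change of variables has two precedents. In finite switching networks with equal decay rates, the passage through a prescribed sequence of switches is a fractional linear map [9, 10]. Theorem 2.1 is a continuum counterpart, in which a single interface forces the order of the switches. Firing times are also standard unknowns for waves in spiking networks [11], and Cremers and Herz [12] related such plane waves to those of rate models. Exact front dynamics are known for the exponential kernel with a heterogeneous threshold [13]. To our knowledge, the linearity of the initial value problem for general kernels has not been observed before.

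In section 3 we turn to the Langevin equation

$$
du(x,t)=\Big[-u(x,t)+\int_\Omega w(x-y)H(u(y,t)-\theta)\,dy\Big]dt+\epsilon\,d\mathcal W(x,t), \tag{1.3}
$$

where the Wiener process $\mathcal W$ has covariance $\mathcal C(x-y)\min(t,s)$. The same Volterra operator governs the response of the lifetime to weak noise. For spatially uniform noise, it also gives a value for the noise-induced shift anticipated in [8].

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 2. Exact bump extinction in the deterministic system

We will repeatedly use a standard fact. A linear Volterra equation of the second kind with continuous data has a unique continuous solution, given by its Neumann series. If the kernel is nonnegative, the solution depends monotonically on the forcing.

### 2.1. Linearization of the interface dynamics

Let $\Omega$ be an interval, and replace $w(x-y)$ in (1.1) by a continuous kernel $K(x,y)$, with no sign or symmetry condition. Define

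$$
U_y(x)=\int_{\Omega\cap(-\infty,y]}K(x,z)\,dz,\qquad \Delta(y)=\theta-U_y(y),\qquad k(x,y)=-\partial_xU_y(x). \tag{2.1}
$$

Thus $U_y$ is the input generated when the interface is at $y$. We assume only that $U_y(x)$ is well defined and $C^1$ in $(x,y)$.

Fronts fit this setting directly. Even bumps correspond to $\Omega=[0,\infty)$ and $K(x,y)=w(x-y)+w(x+y)$. For radial bumps in $\mathbb R^d$, $x$ is the radius and $K(x,y)$ is the input from the sphere of radius $y$.

A profile has a *single interface* at an interior point $a$ if it exceeds $\theta$ to the left of $a$, is below $\theta$ to the right, and has negative slope at $a$. For a solution, we also require $a(t)$ to be continuous.

Suppose that $u_0\in C^1$ has a single interface at $a_0$ and that $\Delta(a_0)\ne0$. Let $I$ be the interval that starts at $a_0$ and runs to the left if $\Delta(a_0)>0$, and to the right otherwise. It extends up to, but excludes, the first zero of $\Delta$ or the end of $\Omega$. We write $\int_{[x,a_0]}$ for the unoriented integral between $x$ and $a_0$. Let $q$ solve the linear equation

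$$
|\Delta(x)|\,q(x)=-u_0'(x)+\int_{[x,a_0]}k(x,y)q(y)\,dy,\qquad x\in I, \tag{2.2}
$$

and put

$$
S(a)=1+\int_{[a,a_0]}q(y)\,dy,\qquad V(x,a)=u_0(x)+\int_{[a,a_0]}U_y(x)q(y)\,dy. \tag{2.3}
$$

**Theorem 2.1 (linearization).**

(a) *For as long as a solution has a single interface $a(t)$, we have $a(t)\in I$ and*

$$
t=\ln S(a(t)),\qquad u(x,t)=\frac{V(x,a(t))}{S(a(t))}. \tag{2.4}
$$

(b) *Conversely, (2.4) defines a solution with a single interface on any initial segment of $I$ on which $q>0$ and $V(x,a)-\theta S(a)$ has the sign of $a-x$ for $x\neq a$.*

(c) *The function $\sigma=S-1$ solves the following equation, in which the integral is oriented:*

$$
\Delta(x)\sigma(x)=u_0(x)-\theta+\int_x^{a_0}K(x,y)\sigma(y)\,dy. \tag{2.5}
$$

*Proof.* (a) By (1.2),

$$
e^tu(x,t)=u_0(x)+\int_0^te^sU_{a(s)}(x)\,ds,
$$

so $u$ is $C^1$. Differentiating $u(a(t),t)=\theta$ gives the usual interface equation $\dot a=\Delta(a)/u_x(a,t)$. Hence $\frac{d}{dt}\Delta(a)=(\Delta'(a)/u_x)\Delta(a)$, and $\Delta(a(t))$ keeps its sign. The interface therefore moves strictly monotonically in $I$.

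Define $\tilde q(a(s))=e^s/|\dot a(s)|$ and substitute $y=a(s)$ in the time integral. This gives (2.4) with $\tilde q$ in place of $q$. The interface equation becomes

$$
|\Delta(a)|\tilde q(a)=-e^tu_x(a,t)=-u_0'(a)+\int_{[a,a_0]}k(a,y)\tilde q(y)\,dy,
$$

so $\tilde q=q$.

(c) By the choice of direction of $I$,

$$
\frac{d}{da}\big[V(a,a)-\theta S(a)\big]=u_0'(a)-\int_{[a,a_0]}k(a,y)q(y)\,dy+|\Delta(a)|q(a)=0.
$$

Thus $V(a,a)=\theta S(a)$ on $I$. Since $\partial_yU_y(x)=K(x,y)$, an integration by parts turns this identity into (2.5). This step uses only $u_0\in C^1$ and $u_0(a_0)=\theta$.

(b) Since $q>0$, the relation $t=\ln S(a)$ defines $a(t)$. The profile $V/S$ has its only threshold crossing at $a$, where $V_x=-|\Delta|q<0$. Finally, $\partial_aV=U_a\,S'(a)$ says that $\partial_t(e^tu)=e^tU_{a(t)}$, which is (1.2). ∎

The interface thus crosses $x$ at time $T(x)=\ln S(x)$. By (2.5), for fixed $a_0$ the quantity $e^{T(x)}-1$ depends linearly on $u_0-\theta$. Solutions with a single interface obey a superposition principle, much as solutions of Burgers' equation do after the Cole–Hopf transformation.

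If every $U_y$ is nonincreasing and $u_0'<0$ in the interior of $\Omega$, then $q>0$ and $V(\cdot,a)$ is strictly decreasing. The conditions in (b) then hold on all of $I$. This covers radial bumps in any dimension for radially nonincreasing kernels, including local excitation with global inhibition. It also covers the cosine kernel on the ring.

### 2.2. Lifetimes and conservation laws

We return to a Mexican hat on $\Omega=\mathbb R$. For even bumps,

$$
U_y(x)=W(x+y)-W(x-y),\qquad \Delta(y)=\theta-W(2y),\qquad k(x,y)=w(y-x)-w(y+x).
$$

We call a bounded even function $u_0\in C^1$ a *bump profile* if, for some $M$,

$$
M^{-1}x\le-u_0'(x)\le Mx\ \text{ on }[0,x_0],\qquad u_0(0)>\theta>\sup_{x\ge x_0}u_0(x).
$$

Its half-width $a_0$ can be anywhere in $(0,2a_c)$.

**Lemma 2.2.** *Let $0<x,y\le x_0$ and $y_0>0$. Then*

$$
0<k(x,y)\le Cx,\qquad k(x,y)\ge c(y_0)\,x\ \text{ if }y\ge y_0,\qquad |\partial_yk(x,y)|\le Cx\ \text{ if }x<y. \tag{2.6}
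$$

*Moreover,*

$$
\sup_{x\ge x_0}U_y(x)\le\max\{U_y(x_0),0\},\qquad U_y(x_0)\le W(2y),\qquad U_y(x_0)<\theta_c\,y/x_0. \tag{2.7}
$$

*Proof.* If $x,y>0$ and $|x-y|\le x_0$, then $w(y+x)<w(y-x)$. So $U_y$ decreases on $[0,x_0+y]$, and beyond that interval it is negative. This gives the positivity of $k$ and the first two parts of (2.7). The last part follows from $U_y(x_0)<\int_{x_0-y}^{x_0}w$ and the monotonicity of $w$.

The upper bounds in (2.6) follow from the regularity of $w$. For $y\ge y_0$, the quotient $k(x,y)/x$ extends continuously to $x=0$ with value $-2w'(y)>0$. Compactness gives the lower bound. ∎

Where $\Delta>0$, define $R_b$ by the equation adjoint to (2.2):

$$
\Delta(y)R_b(y)=1+\int_b^yk(x,y)R_b(x)\,dx,\qquad b\le y\le x_0. \tag{2.8}
$$

This function is positive and does not depend on the initial data. For a bump profile $u$ of half-width $a\ge b$, set

$$
\Phi_b(u)=1+\int_b^aR_b(x)\,|u'(x)|\,dx .
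$$

**Theorem 2.3 (exact lifetime).** *Let $u_0$ be a bump profile. If $a_u<a_0<a_s$, assume also that $a_s\le x_0\theta/\theta_c$, which holds for $\theta$ near $\theta_c$. Then (1.1) has exactly one solution. For $t<T$ it is a bump profile, and it is given by (2.4) unless $\Delta(a_0)=0$.*

*The lifetime is finite if and only if $\theta>\theta_c$ or $a_0<a_u$. In that case*

$$
T=\ln\Big(1+\int_0^{a_0}R_0(x)\,|u_0'(x)|\,dx\Big), \tag{2.9}
$$

*and for every $b\in[0,a_0]$,*

$$
T(b)=\ln\Phi_b(u_0),\qquad e^t\,\Phi_b(u(\cdot,t))=\Phi_b(u_0)\quad\text{for }t<T(b). \tag{2.10}
$$

*Proof.* If $\Delta(a_0)=0$, then $U_{a_0}$ is a bump profile of half-width $a_0$, and $e^{-t}u_0+(1-e^{-t})U_{a_0}$ is a solution.

Otherwise $I\subset(0,x_0)$. By (2.6), $q\ge|u_0'|/|\Delta|>0$, and $V(\cdot,a)$ decreases on $[0,x_0]$. By (2.7), $\sup_{x\ge x_0}U_y(x)<\theta$ for each $y\in I$. Here we use $W(2y)<\theta$ for a contracting bump and $y<a_s\le x_0\theta/\theta_c$ for an expanding one. So Theorem 2.1(b) applies on all of $I$.

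If $I$ ends at a zero of $\Delta$, then $q$ is not integrable there and the bump lives forever. Otherwise $\Delta>0$ on $[0,a_0]$, which means that $\theta>\theta_c$ or $a_0<a_u$. The interface then reaches $0$ at time $T=\ln S(0)$, and we continue the solution by $u=e^{T-t}u(\cdot,T)$.

Multiply (2.2) by $R_b$, integrate over $[b,a_0]$, and use Fubini's theorem and (2.8):

$$
-\int_b^{a_0}R_bu_0'\,dx=\int_b^{a_0}q(y)\Big[\Delta(y)R_b(y)-\int_b^yk(x,y)R_b(x)\,dx\Big]dy=S(b)-1 .
$$

This proves (2.9) and the first part of (2.10). Restarting the solution at time $t$ gives the second part.

For uniqueness, fix a bounded time interval and put $m(s)=u(0,s)-\theta$. On this interval, $cx\le-u_x\le Cx$ on $[0,x_0]$, and $u\le\theta-c$ for $|x|\ge x_0$. We claim that for small $\eta$,

$$
\big|\{x:|u(x,s)-\theta|\le\eta\}\big|\le C\eta\,|m(s)|^{-1/2}. \tag{2.11}
$$

The part of this set in $x\ge0$, if not empty, is an interval $[\xi_1,\xi_2]$ with $\xi_2^2-\xi_1^2\le C\eta$. If $\eta\ge|m|/2$, its length is at most $C\sqrt\eta$, which suffices. If $\eta<|m|/2$, then $m>0$ and $\xi_1^2\ge cm$, and its length is at most $C\eta/\xi_1$. This proves (2.11).

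The function $|m|^{-1/2}$ is locally integrable, because $m$ vanishes only at $T$ and $m'(T)=-\theta$. The uniform distance $d(t)$ from $u$ to any other solution is continuous and satisfies

$$
d(t)\le\|w\|_\infty\int_0^t\big|\{x:|u(x,s)-\theta|\le d(s)\}\big|\,ds. \tag{2.12}
$$

Gronwall's inequality gives $d\equiv0$. ∎

The conservation laws (2.10) determine the active part of the profile. Indeed, $b\mapsto\Phi_b(u)$ is the function $S$, and (2.5) recovers $u$ on its active set from $S$.

When $k$ is separable, (2.8) reduces to linear ordinary differential equations. The wizard hat needs two, since $k=2e^{-y}[(1-y)\sinh x+x\cosh x]$ for $x\le y$.

We can now say exactly which rectangular pulses of global inhibition erase a memory.

**Corollary 2.4 (strength–duration law).** *Let $\theta<\theta_c$ and $a_s\le x_0\theta/\theta_c$. Start from the stable bump $U_{a_s}$, and add a uniform input $-J<0$ to (1.1) for a time $\tau$. The bump is extinguished if and only if*

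$$
J>\theta_c-\theta\qquad\text{and}\qquad \tau>\ln\big(J\,R_{a_u}(a_s)\big),
$$

*where $R_{a_u}$ solves (2.8) with threshold $\theta+J$.*

*Proof.* During the pulse, $u+J$ solves (1.1) with threshold $\theta+J$. Applying Theorem 2.3 after the pulse shows that the bump dies exactly when the pulse has carried its half-width below $a_u$. This is impossible if $\theta+J\le\theta_c$. Otherwise, since $|u_0'|=k(\cdot,a_s)$, equations (2.10) and (2.8) give

$$
e^{T(a_u)}=\big(\theta+J-W(2a_s)\big)R_{a_u}(a_s)=JR_{a_u}(a_s).\qquad∎
$$

### 2.3. Passage through the bottleneck

The exact solution stays within a bounded time lag of a scalar differential equation, however close the system is to the saddle-node.

**Theorem 2.5.** *For every $\theta>\theta_c$, every bump profile and every $b\in[0,a_0]$,*

$$
\Big|\,T(b)-\int_b^{a_0}\frac{w(0)-w(2y)}{\theta-W(2y)}\,dy\,\Big|\le C, \tag{2.13}
$$

*where $C$ depends only on $w$ and $M$. If $M$ and $a_0>a_c$ are fixed, then as $\delta\downarrow0$,*

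$$
T=\frac{\pi w(0)}{\sqrt{2\kappa\delta}}+O(1). \tag{2.14}
$$

*Proof.* Put $P=\Delta R_b\ge1$. Differentiating (2.8) gives

$$
P'(y)=k(y,y)R_b(y)+\int_b^y\partial_yk(x,y)R_b(x)\,dx .
$$

For $y\ge a_c/2$, (2.6) gives $|\partial_yk|\le Ck$, so the integral is at most $CP$ in absolute value. For $y\le a_c/2$ we have $\Delta\ge c$, so $R_b\le C$ and the same bound holds. Hence, uniformly in $\theta>\theta_c$,

$$
(\ln P)'(y)=\frac{w(0)-w(2y)}{\Delta(y)}+O(1). \tag{2.15}
$$

If $a_0\ge a_c/2$, then $|u_0'|$ and $k(\cdot,a_0)$ are comparable, and hence so are $\Phi_b(u_0)$ and $P(a_0)$. If $a_0\le a_c/2$, both of the latter lie in $[1,C]$. Since $P(b)=1$, integrating (2.15) proves (2.13).

For (2.14), the term $-w(2y)/\Delta$ integrates to $\frac12\ln[\Delta(a_0)/\theta]=O(1)$. Near $a_c$, write $\xi=y-a_c$ and $Q=\delta+2\kappa\xi^2$. Then $\Delta=Q+c_3\xi^3+O(\xi^4)$ for some $c_3\in\mathbb R$, so

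$$
\frac1\Delta=\frac1Q-\frac{c_3\xi^3}{Q^2}+O(1).
$$

The middle term is odd in $\xi$. Therefore $\int_0^{a_0}dy/\Delta=\pi/\sqrt{2\kappa\delta}+O(1)$. ∎

The amplitude equation of [8] gives the passage time $\pi w(0)/\sqrt{\kappa\delta}$, so its quadratic coefficient should be doubled. The cosine kernel on the ring provides a direct check. Solutions proportional to $\cos x$ have edge slope $\theta\tan a$. For $\pi/4<a_0<\pi/2$, their lifetime is

$$
\int_0^{a_0}\frac{\theta\tan a}{\theta-\sin2a}\,da\sim\frac{\pi}{\sqrt{2\delta}} .
$$

### 2.4. Arbitrary activity patterns

We now drop symmetry, smoothness and connectedness of the active set. Let $\theta>\theta_c$. A *localized pattern* is a bounded continuous $u_0$ with $\limsup_{|x|\to\infty}u_0(x)<\theta$. We do not need uniqueness for such data, as the results below hold for every solution.

Lateral inhibition destroys the usual comparison principle. Nevertheless, (2.5) survives as an inequality for the half-diameter $r(t)$ of $A(t)$. With $K(x,y)=w(x-y)+w(x+y)$, define

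$$
\bar K(x,y)=\begin{cases}K(x,y)_+,&0\le y\le x,\\ \sup_{y'\ge y}K(x,y')_+,&y>x,\end{cases}\qquad \bar\Delta(x)=\theta-\int_0^x\bar K(x,y)\,dy .
$$

**Lemma 2.6.** *The convex hull of $A(t)$ never grows. Suppose that $A(t_1)\ne\emptyset$, and put*

$$
\sigma(y)=\int_0^{t_1}e^s\mathbf 1_{r(s)\ge y}\,ds .
$$

*If $t\le t_1$ and $A(t)$ has hull $[\xi-x,\xi+x]$, then*

$$
\bar\Delta(x)(e^t-1)\le\frac{u_0(\xi-x)+u_0(\xi+x)}2-\theta+\int_x^{r(0)}\bar K(x,y)\sigma(y)\,dy. \tag{2.16}
$$

*Proof.* Choose $\eta\in(0,\delta)$ and $X$ such that $u_0\le\theta-\eta$ for $|x|\ge X$. Up to time $\eta/(2\|w\|_1)$, no point with $|x|\ge X$ can become active.

If any point is active during this period, there is a rightmost such point $b$. Every $x\ge b$ receives input at most $\int_0^\infty w_+=\theta_c$, so $u(x,t)\le\max\{u_0(x),\theta_c\}$. Hence $b\in A(0)$, and the bound $u\le\theta-\eta$ persists for $x\ge X$. The same argument applies on the left, and it can be restarted at any later time. This proves the first claim.

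At a time $s\le t$, the hull is therefore $[\xi-y_1,\xi+y_2]$, with $y_1,y_2\ge x$ and $y_1+y_2=2r(s)$. The average of the inputs at the two points $\xi\pm x$ is

$$
\frac12\int_{-y_1}^{y_2}K(x,y)h(\xi+y,s)\,dy\le\frac12\sum_{i=1,2}\int_0^{y_i}\bar K(x,y)\,dy\le\int_0^{r(s)}\bar K(x,y)\,dy .
$$

The last step holds because $\bar K(x,\cdot)$ is nonincreasing on $(x,\infty)$. Now average (1.2) over $\xi\pm x$, where $u(\cdot,t)\ge\theta$, and exchange the order of integration. ∎

Let $a_*$ be the supremum of those $a\le x_0$ for which $\bar K=K$ on $[0,a]^2$. For the wizard hat, $K=2e^{-y}[(1-y)\cosh x+x\sinh x]$ when $x\le y$, so $a_*=x_0$.

For every Mexican hat we have $a_*>a_c$. To see this, choose $x_1>x_0$ such that $w$ decreases on $[0,x_1]$, put $\ell=(x_1-x_0)/2$, and take $a$ slightly larger than $a_c$. On $[0,a]^2$ we have $K\ge w(a)+w(2a)>0$. Now let $x<y\le a$ and $y'\ge y$. If $x+y'\le x_1$, then $K(x,y')\le K(x,y)$ by monotonicity. Otherwise $y'\ge y+\ell$, and

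$$
K(x,y')\le w_+(y-x+\ell)\le w(y-x)-c,
$$

with $c$ independent of $a$ near $a_c$. This is at most $K(x,y)$ once $|w(2a)|\le c$.

**Theorem 2.7 (the even bump lives longest).** *Let $\theta>\theta_c$. Let $\bar u_0$ be a bump profile of half-width $a_0<a_*$, whose solution has half-width $\bar a(t)$ and lifetime $\bar T$. Let $u_0$ be a localized pattern with $A(0)\subset[-a_0,a_0]$ and*

$$
\tfrac12\big[u_0(\xi-x)+u_0(\xi+x)\big]\le\bar u_0(x)\quad\text{whenever }[\xi-x,\xi+x]\subset[-a_0,a_0].
$$

*Then $A(t)$ is empty for $t>\bar T$, and $r(t)\le\bar a(t)$ while it is nonempty.*

The displayed hypothesis holds, for example, if $u_0\le\bar u_0$ on $[-a_0,a_0]$ and $\bar u_0$ is concave there.

*Proof.* Let $\bar\sigma$ be the solution of (2.5) for $\bar u_0$. It is decreasing. Take $t_1$ and $\sigma$ as in Lemma 2.6, and subtract (2.5) from (2.16). Whenever $t\le t_1$ and $r(t)\ge y$, this gives

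$$
e^t-1\le\bar\sigma(r(t))+C\int_{r(t)}^{a_0}(\sigma-\bar\sigma)_+\le\bar\sigma(y)+C\int_y^{a_0}(\sigma-\bar\sigma)_+ .
$$

The supremum of the left side over such $t$ is $\sigma(y)$, and $\sigma(y)=0$ if there is no such $t$. Gronwall's inequality yields $\sigma\le\bar\sigma$. At $y=r(t_1)$, this says that $\bar a$ has not passed $r(t_1)$ before time $t_1$. ∎

**Theorem 2.8 (worst-case erasure time).** *Fix $L>a_c$ and $N>\theta_c$. Consider all solutions that start from localized patterns with $u_0\le N$ and $A(0)\subset[-L,L]$. As $\delta\downarrow0$, the supremum of the times at which one of them is still active is*

$$
\frac{\pi w(0)}{\sqrt{2\kappa\delta}}+O(1).
$$

*The same holds for the supremum of their lifetimes.*

*Proof.* Fix $a_c<a_1<a_2<\min\{a_*,L\}$. For $x\in[a_1,L]$,

$$
\int_0^xK(x,y)_+\,dy<\int_0^{2x}w_+=\theta_c .
$$

The inequality is strict because $w(x-y)>0>w(x+y)$ for $y$ near $x$. So $\bar\Delta\ge c$ on $[a_1,L]$, uniformly in $\delta$.

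As in the previous proof, (2.16) gives $\sigma(y)\le C+C\int_y^L\sigma$ on $[a_1,L]$, and hence $\sigma(a_1)\le C$. After a time bounded independently of $\delta$, the activity has therefore either vanished or lies in a translate of $[-a_1,a_1]$.

At that time $u\le\max\{N,\|w\|_1\}$. After translating, $u\le\theta+\lambda(a_2^2-x^2)$ on $[-a_2,a_2]$ for a fixed large $\lambda$. This concave function extends to a bump profile, so Theorems 2.7 and 2.5 give the upper bound. The same profile with a fixed small $\lambda$ is itself an admissible initial condition, and it gives the lower bound. ∎

### 2.5. Fronts in heterogeneous networks

Theorem 2.1 does not require translation invariance. To illustrate this, take $K(x,y)=w(x-y)j(y)$ on $\mathbb R$, with $j$ positive, continuous and periodic. In this subsection only, $w$ is positive, even, integrable, Lipschitz and nonincreasing on $[0,\infty)$.

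Front speeds in this model have been approximated for rapid or weak modulation [14, 3]. We need neither restriction. On continuous functions with the period of $j$, define

$$
\mathcal K_\mu\phi(x)=\frac1{|\Delta(x)|}\int_0^\infty w(z)\,j(x-z)\,e^{-\mu z}\phi(x-z)\,dz,\qquad\mu\ge0 .
$$

**Theorem 2.9.** *Let $0<\theta<\min_xU_x(x)$. There is a unique $\mu>0$ for which $\mathcal K_\mu$ has spectral radius one. Let $u_0\in C^1$ be bounded, with $u_0'<0$ and $u_0(0)=\theta$. Then (2.4) is a solution for all $t\ge0$, and*

$$
a(t)=t/\mu+O(1).
$$

*Proof.* The operator $\mathcal K_\mu$ is compact and strongly positive. By the Krein–Rutman theorem, its spectral radius is an eigenvalue with a positive eigenfunction.

For any positive $\phi$, this radius lies between the minimum and maximum of $\mathcal K_\mu\phi/\phi$. Testing with eigenfunctions shows that it is continuous and strictly decreasing in $\mu$. Testing with $\phi=1$ shows that it exceeds one at $\mu=0$ and tends to zero as $\mu\to\infty$. This determines $\mu$. Let $\phi$ be the corresponding eigenfunction, and put $E(x)=e^{\mu x}\phi(x)$.

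Here $I=[0,\infty)$, and $k(x,y)\ge0$ for $x\ge y$. So $q>0$, and $V(\cdot,a)$ decreases on $[a,\infty)$. For $x\le y$ we have $U_y(x)\ge U_x(x)>\theta$, so points behind the interface stay above threshold. Thus Theorem 2.1(b) applies on all of $I$.

For $x\ge b$, let

$$
\mathcal V_bf(x)=|\Delta(x)|f(x)-\int_b^xK(x,y)f(y)\,dy .
$$

This operator has an order-preserving inverse. We have

$$
\mathcal V_0\sigma=\theta-u_0,\qquad \mathcal V_bE=\int_{-\infty}^bK(\cdot,y)E(y)\,dy,\qquad \mathcal V_01=U_0-\theta .
$$

The second function is positive, continuous and bounded. The third tends to $-\theta$ as $x\to\infty$.

Choosing first $C_2$ and then $C_1$ large, we get $\mathcal V_0(C_1E-C_2)\ge\theta-u_0$, and so $\sigma\le C_1E$. On $[1,\infty)$ we have $\mathcal V_1\sigma\ge\theta-u_0(1)>0$, and so $\sigma\ge cE$ there. Hence $T(x)=\mu x+O(1)$. ∎

## 3. Stochastic neural fields beyond the saddle-node

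We now study (1.3) on a bounded interval $\Omega=[-X,X]$ with $X\ge x_0$. Throughout this section, $\theta>\theta_c$ and $u_0$ is a bump profile. The symbols $u$, $a(t)$, $T(x)$ and $T$ refer to the noise-free solution, which restricting the domain does not change. Its edge slope is $\gamma=|u_x(a(t),t)|$.

We assume only that $\mathcal W$ has continuous paths in $C(\Omega)$. The noise may be rough in space, and the active set need not be an interval. Put

$$
Z(x,t)=\int_0^te^{s-t}\,d\mathcal W(x,s).
$$

A solution $u^\epsilon$ satisfies (1.2) with $\epsilon e^tZ$ added to the right side, and $T^\epsilon$ is its lifetime. Solutions exist for every continuous $Z$. Indeed, if $H$ is replaced by steepening sigmoids, the integral terms are equicontinuous and the firing rates have a weak limit along a subsequence.

Write $R=R_0$ and $\Phi=\Phi_0$, and let $dR$ be the measure with density $R'$ and an atom of mass $R(0)=1/\theta$ at $0$. Integrating by parts in the definition of $\Phi$ and in (2.8) gives

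$$
\Phi(u)=1+\int_{[0,x_0]}(u-\theta)_+\,dR,\qquad \int_{[0,a]}(\theta-U_a)\,dR=1. \tag{3.1}
$$

Also, for continuous $f$,

$$
\Delta(x)\chi(x)=f(x)+\int_x^{a_0}K(x,y)\chi(y)\,dy\ \text{ on }[0,a_0]\quad\Longrightarrow\quad\chi(0)=\int_{[0,a_0]}f\,dR. \tag{3.2}
$$

For $f\in C^1$ with $f(a_0)=0$, this follows from Theorem 2.1(c) and the duality calculation in Theorem 2.3. Both sides of the conclusion equal $f(0)/\theta$ plus an integral of $f$ against a bounded function, so it extends to all continuous $f$.

### 3.1. Fluctuations of the lifetime

A subscript $e$ denotes the even part in $x$. The even part of the noise has spatial covariance $\mathcal C_e(x,y)=\frac12[\mathcal C(x-y)+\mathcal C(x+y)]$.

**Theorem 3.1.** *Almost surely, for any choice of solutions,*

$$
\lim_{\epsilon\to0}\frac{T^\epsilon-T}{\epsilon}=\int_{[0,a_0]}e^{T(x)-T}Z_e(x,T(x))\,dR(x).
$$

*The limit is a centered Gaussian with variance*

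$$
\Sigma^2=\int_0^Te^{2(t-T)}\iint_{[0,a(t)]^2}\mathcal C_e(x,y)\,dR(x)\,dR(y)\,dt. \tag{3.3}
$$

*Proof.* We work on $[0,T+1]$. The distance $d(t)=\|u^\epsilon(\cdot,t)-u(\cdot,t)\|_\infty$ satisfies (2.12) with $\epsilon\|Z(\cdot,t)\|_\infty$ added. By (2.11) and Gronwall's inequality,

$$
d(t)\le C\epsilon\sup_{s\le t}\|Z(\cdot,s)\|_\infty \tag{3.4}
$$

whenever the right side is small enough.

Fix a path of $Z$. By (2.11), the firing rates satisfy

$$
\|h^\epsilon(\cdot,s)-h(\cdot,s)\|_1\le C\epsilon|T-s|^{-1/2}.
$$

Since $w$ is Lipschitz, the functions $(u^\epsilon-u)/\epsilon$ are bounded and equicontinuous. Let $\psi$ be a uniform limit along a subsequence.

Fix $s<T$ and write $a=a(s)$. At the point $a+\epsilon\xi$, the quantity $(u^\epsilon-\theta)/\epsilon$ tends to $\psi(a,s)-\gamma\xi$, and similarly near $-a$. Moreover, $h^\epsilon=h$ outside $O(\epsilon)$ neighborhoods of $\pm a$. So $(h^\epsilon-h)/\epsilon$ converges weakly to point masses $\psi(\pm a,s)/\gamma$ at $\pm a$. Dominated convergence gives, for $t\le T$,

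$$
e^t\psi_e(x,t)=e^tZ_e(x,t)+\int_0^te^sK(x,a(s))\frac{\psi_e(a(s),s)}{\gamma(s)}\,ds .
$$

Set $t=T(x)$ and substitute $y=a(s)$, using $\dot a=-\Delta/\gamma$. Then $\chi(x)=e^{T(x)}\psi_e(x,T(x))/\Delta(x)$ solves the equation in (3.2), with $f(x)=e^{T(x)}Z_e(x,T(x))$.

By (3.4), $T^\epsilon=T+O(\epsilon)$. Near time $T$, the unique maximum of $u$ is at $x=0$, and $u_t(0,T)=-\theta$. Hence

$$
\theta=\max_xu^\epsilon(x,T^\epsilon)=\theta-\theta(T^\epsilon-T)+\epsilon\psi(0,T)+o(\epsilon).
$$

Thus $(T^\epsilon-T)/\epsilon\to e^{-T}\chi(0)$. By (3.2), this is the stated limit, whatever the subsequence. Finally,

$$
\mathbb E[f(x)f(y)]=\mathcal C_e(x,y)\int_0^{\min\{T(x),T(y)\}}e^{2t}\,dt,
$$

which gives (3.3). ∎

### 3.2. Mean lifetime under uniform noise

Spatially uniform noise preserves evenness, so we can apply Itô's formula directly to the exact lifetime $\ln\Phi$.

**Theorem 3.2.** *Let $\mathcal W(x,t)=B(t)$ be a standard Brownian motion. For any measurable choice of solutions, as $\epsilon\to0$,*

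$$
\mathbb E\min\{T^\epsilon,T+1\}=T+\epsilon^2T_1+o(\epsilon^2),\qquad T_1=\frac12\int_0^T\Big[\frac{R'(a)}{\gamma\Phi}-\frac{R(a)^2}{\Phi^2}\Big]dt, \tag{3.5}
$$

*where $\Phi=e^{T-t}$ along the noise-free solution.*

*Proof.* Let $\tau$ be the smallest of $T^\epsilon$, $T+1$ and the first time at which $|\epsilon Z|=\eta$. We use (3.4) to fix $\eta$ so small that two things hold. Activity stays inside $(-x_0,x_0)$ up to time $\tau$, and $\tau=T^\epsilon<T+1$ unless $|\epsilon Z|$ reaches $\eta$. The exceptional event has probability $O(e^{-c/\epsilon^2})$.

We seek the solution in the form $u^\epsilon=\tilde u+\epsilon Z$, where

$$
\tilde u(x,t)=e^{-t}u_0(x)+\int_0^te^{s-t}U_{a^\epsilon(s)}(x)\,ds,\qquad\tilde u(a^\epsilon(t),t)+\epsilon Z(t)=\theta .
$$

By (2.6), $cx\le-\tilde u_x\le Cx$ on $[0,x_0]$ for any path $a^\epsilon$ with values in $[0,x_0]$. The equation for $a^\epsilon$ is therefore solved by contraction on short time intervals while $a^\epsilon>0$. This gives an adapted solution up to time $\tau$. It is the only solution, by transversality and (2.12). The height $m=u^\epsilon(0,t)-\theta$ is comparable to $(a^\epsilon)^2$.

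By (3.1), $\Phi(u^\epsilon)$ is the value at $\zeta=\epsilon Z$ of

$$
1+\int(\tilde u+\zeta-\theta)_+\,dR .
$$

Before time $\tau$, this adapted function is $C^1$ in $t$ and $C^2$ in $\zeta$ near $\epsilon Z$. Its first two $\zeta$-derivatives are $R(a^\epsilon)$ and $R'(a^\epsilon)/\gamma^\epsilon$. Also by (3.1),

$$
\int_{[0,a^\epsilon]}(U_{a^\epsilon}-u^\epsilon)\,dR=-\Phi(u^\epsilon).
$$

Itô's formula therefore gives

$$
d\ln\Phi=-dt+\epsilon\frac{R(a^\epsilon)}{\Phi}\,dB+\epsilon^2g^\epsilon\,dt,\qquad g^\epsilon=\frac12\Big[\frac{R'(a^\epsilon)}{\gamma^\epsilon\Phi}-\frac{R(a^\epsilon)^2}{\Phi^2}\Big].
$$

The process $\ln\Phi$ is bounded, starts at $T$, and vanishes at $T^\epsilon$. It remains to show that $\mathbb E\int_0^\tau g^\epsilon\,dt\to T_1$.

The integrand $g^\epsilon\mathbf 1_{t<\tau}$ converges almost surely for each $t\ne T$, and $|g^\epsilon|\le Cm^{-1/2}$. The drift of $m$ is $-\theta-m+2W(a^\epsilon)$, which is at most $-\theta/2$ when $m$ is small. By concavity, the drift of $m^{1/4}$ is then at most $C-\frac\theta8m^{-3/4}$. Stopping at $m=1/n$ and letting $n\to\infty$ gives

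$$
\mathbb E\int_0^\tau m^{-3/4}\,dt\le C .
$$

So the integrands are bounded in $L^{3/2}$, hence uniformly integrable, and the claim follows. ∎

### 3.3. Noise near the saddle-node

We finally evaluate $\Sigma^2$ and $T_1$ as the bifurcation is approached. The limit $\epsilon\to0$ has already been taken in both coefficients.

**Theorem 3.3.** *Fix $M$ and $a_0\in(a_c,x_0)$. As $\delta\downarrow0$,*

$$
\frac{\delta^2\,\Sigma^2}{T}\to\frac3{16}\big[\mathcal C(0)+\mathcal C(x_0)\big],\qquad \frac{2\delta\,T_1}{T}\to\nu:=\frac{w'(0^+)+\kappa}{2w(0)^2}.
$$

*Proof.* Parametrize the noise-free solution by $a$. Then $|dt|=\gamma\,|da|/\Delta$ and $d\Phi/da=\gamma\Phi/\Delta$. Put

$$
P=\Delta R,\qquad z=\frac P\Phi,\qquad\Gamma(a)=\frac1{R(a)^2}\iint_{[0,a]^2}\mathcal C_e\,dR\,dR .
$$

Both $z$ and $\gamma$ are bounded uniformly in $\delta$. For $a\le a_c/2$, this holds because $\Delta\ge c$ and $|u_x|\le Cx$. For $a\ge a_c/2$, the function $-u_x$ is an average of $-u_0'$ and the $k(\cdot,y)$ with $y\ge a$. It is therefore comparable to $k(\cdot,a)$, and in this range we also have $\gamma\ge c$.

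Using $R'/\Phi=(z/\Delta)'+z\gamma/\Delta^2$, integrating by parts, and noting that $\int_0^{a_0}\Delta'/\Delta^3\,da=O(1)$, we obtain

$$
\Sigma^2=\int_0^{a_0}\frac{z^2\gamma\,\Gamma}{\Delta^3}\,da,\qquad T_1=\frac12\int_0^{a_0}\frac{1-z}{\Delta}\cdot\frac{z\gamma-\Delta'}{\Delta^2}\,da+O(1). \tag{3.6}
$$

We claim that $\Gamma$ and $(1-z)/\Delta$ are bounded, and that as $(a,\delta)\to(a_c,0)$,

$$
\gamma\to w(0),\qquad\frac{1-z}{\Delta}\to2\nu,\qquad\Gamma\to\mathcal C_e(a_c,a_c). \tag{3.7}
$$

Only the range $a\ge a_c/2$ needs attention.

*The slope.* We have $\frac d{dt}\ln\Delta(a)=-\Delta'/\gamma$, which has absolute value at most $1/2$ in a fixed neighborhood of $a_c$. Outside that neighborhood, $\ln\Delta$ has uniformly bounded variation. Hence

$$
\Delta(a(s))\le Ce^{(t-s)/2}\Delta(a(t))\qquad\text{for }s\le t .
$$

In particular, $e^{-t}\le Ce^{-t/2}\Delta(a(t))$. Differentiating (1.2) in $x$ and integrating by parts in time gives, for $x\le a=a(t)$,

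$$
-u_x(x,t)-k(x,a)=-e^{-t}\big[u_0'(x)+k(x,a_0)\big]+\int_0^te^{s-t}\partial_yk(x,a(s))\frac{\Delta(a(s))}{\gamma(s)}\,ds. \tag{3.8}
$$

By (2.6), this is $O(x\Delta(a))$. So $\gamma\to k(a_c,a_c)=w(0)$.

*The ratio $z$.* As $(a,\delta)\to(a_c,0)$, we have $t\to\infty$. For each fixed lag $t-s$, we also have $a(s)\to a_c$ and $\Delta(a(s))/\Delta(a)\to1$. If in addition $x\to a_c$, dominated convergence shows that (3.8) divided by $\Delta(a)$ tends to $[w'(0^+)+\kappa]/w(0)$. Now

$$
\frac{1-z}{z\Delta}=\frac{\Phi-P}{P\Delta}=\int_0^a\frac{-u_x(x,t)-k(x,a)}{k(x,a)\,\Delta(a)}\cdot\frac{k(x,a)R(x)}{P(a)}\,dx .
$$

The first factor is bounded. By (2.8), the second has total mass $1-1/P(a)$. It concentrates at $a_c$, because $P(a)\to\infty$ by (2.15) while $R$ stays bounded on compact subsets of $[0,a_c)$. This proves the assertions about $z$.

*The average $\Gamma$.* By (2.15),

$$
\frac{R'(y)}{R(y)}=\frac{w(0)+w(2y)}{\Delta(y)}+O(1)\ge-C .
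$$

Hence $dR$ has total variation at most $CR(y)$ on $[0,y]$. The measure $dR/R(a)$ on $[0,a]$ thus has mass one and bounded variation. It concentrates at $a_c$, since $R(a)\to\infty$. This completes the proof of (3.7).

The weights $\Delta^{-2}$ and $\Delta^{-3}$ concentrate at $a_c$. By (2.14) and the expansion of $\Delta$,

$$
w(0)\int_0^{a_0}\frac{da}{\Delta^2}\sim\frac{T}{2\delta},\qquad w(0)\int_0^{a_0}\frac{da}{\Delta^3}\sim\frac{3T}{8\delta^2}.
$$

Inserting (3.7) into (3.6) finishes the proof. ∎

Replacing $\delta$ by $\delta-\nu\epsilon^2$ in the leading term of (2.14) changes it by the fraction $\nu\epsilon^2/(2\delta)$, to first order. In this sense, uniform noise acts on the mean lifetime as a shift of the saddle-node to $\theta_c+\nu\epsilon^2$.

For every kernel that is smooth at the origin, $\nu>0$, and sufficiently weak uniform noise prolongs the passage through the ghost. A corner at the origin can reverse the sign: the wizard hat has $\nu=(e^{-1}-2)/2$.

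## 4. Discussion

We have shown that the nonlinear, history-dependent equation for a single interface becomes linear when position is the independent variable and $e^t$ is the unknown. For the bump profiles of section 2.2, one function $R$ then determines the lifetime of every collapsing bump and, beyond the saddle-node, its response to weak noise. Averaging over the two outermost active points turns the linear equation into an inequality for arbitrary localized patterns. Near the saddle-node, no pattern of bounded height and extent outlives the ghost of a single bump by more than a bounded time.

The exact linearization depends on the Heaviside nonlinearity, on having one time constant, and on the order of the threshold crossings being fixed in advance. For an asymmetric bump, the order in which points on the two sides switch off is itself unknown, and we have obtained only a comparison theorem. Smooth firing rates, adaptation and axonal delays are not covered.

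Our stochastic results take $\epsilon\to0$ at fixed $\theta>\theta_c$, and we computed the shift only for spatially uniform noise. The relative fluctuation $\epsilon\Sigma/T$ is generically of order $\epsilon\delta^{-3/4}$, which suggests that the Gaussian description ends when $\epsilon$ is comparable to $\delta^{3/4}$. We have not treated that regime, nor escape from a stable bump, which is a large deviation problem [15]. Finding the shift for general spatial correlations would require the second-order effect of asymmetry on the lifetime.

## References

1. H. R. Wilson and J. D. Cowan, Excitatory and inhibitory interactions in localized populations of model neurons, *Biophys. J.* 12 (1972), 1–24.
2. S. Amari, Dynamics of pattern formation in lateral-inhibition type neural fields, *Biol. Cybern.* 27 (1977), 77–87.
3. S. Coombes and C. R. Laing, Pulsating fronts in periodically modulated neural field models, *Phys. Rev. E* 83 (2011), 011912.
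4. S. Coombes, H. Schmidt and I. Bojak, Interface dynamics in planar neural field models, *J. Math. Neurosci.* 2 (2012), 9.
5. D. Avitabile, M. Desroches and E. Knobloch, Spatiotemporal canards in neural field equations, *Phys. Rev. E* 95 (2017), 042205.
6. G. Faye and Z. P. Kilpatrick, Threshold of front propagation in neural fields: An interface dynamics approach, *SIAM J. Appl. Math.* 78 (2018), 2575–2596.
7. A. Compte, N. Brunel, P. S. Goldman-Rakic and X.-J. Wang, Synaptic mechanisms and network dynamics underlying spatial working memory in a cortical network model, *Cereb. Cortex* 10 (2000), 910–923.
8. Z. P. Kilpatrick, Ghosts of bump attractors in stochastic neural fields: Bottlenecks and extinction, arXiv:1505.06257 (2015).
9. L. Glass and J. S. Pasternack, Stable oscillations in mathematical models of biological control systems, *J. Math. Biol.* 6 (1978), 207–223.
10. R. Edwards, Analysis of continuous-time switching networks, *Physica D* 146 (2000), 165–199.
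11. R. Osan and B. Ermentrout, The evolution of synaptically generated waves in one- and two-dimensional domains, *Physica D* 163 (2002), 217–235.
12. D. Cremers and A. V. M. Herz, Traveling waves of excitation in neural field models: Equivalence of rate descriptions and integrate-and-fire dynamics, *Neural Comput.* 14 (2002), 1651–1667.
13. R. Thul, S. Coombes and C. R. Laing, Neural field models with threshold noise, *J. Math. Neurosci.* 6 (2016), 3.
14. P. C. Bressloff, Traveling fronts and wave propagation failure in an inhomogeneous neural network, *Physica D* 155 (2001), 83–100.
15. C. Kuehn and M. G. Riedler, Large deviations for nonlocal stochastic neural fields, *J. Math. Neurosci.* 4 (2014), 1.
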